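# On the Stochastic von Neumann Economic Growth Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the complexity of von Neumann's growth problem when the output matrix is random:

$$\log\gamma^*:=\lim_{t\to\infty}\frac1t\,\sup E\log\|k_t\|_\infty,\qquad y_t\ge0,\quad Ay_t\le k_t,\quad k_{t+1}=B_{s_{t+1}}y_t .$$

Here $A,B_1,\dots,B_S$ are nonnegative rational $m\times n$-matrices and $A$ has no zero column. The shocks $s_t$ are independent and identically distributed with rational probabilities, and $y_t$ is chosen before $s_{t+1}$ is seen. No positivity or irreducibility is assumed. We approximate $\log\gamma^*$ within $\epsilon$ in space polynomial in the input length and $1/\epsilon$. Approximation to any fixed accuracy is PSPACE-complete, and whether $\gamma^*\ge1$ is undecidable. Planning is much easier. Moving repeatedly to the analytic center of the stocks attainable in $O(\epsilon^{-1}\log(m+1))$ periods loses at most $\epsilon$ in growth rate against any plan, in every good. This rule runs in polynomial time when $\epsilon$ and $S$ are fixed.

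**Key words:** stochastic von Neumann model, max-potential, analytic center, Lyapunov exponent, min-max function, polynomial space

## 1 Introduction

Let $A,B_1,\dots,B_S$ be nonnegative rational $m\times n$-matrices such that

(A1) every column of $A$ has a positive entry.

Let the shocks $s_1,s_2,\dots$ be independent, each equal to $s$ with rational probability $\pi_s>0$. A *plan* from a stock $k_0\ge0$ is a sequence of vectors $y_t$, each a function of $s_1,\dots,s_t$, with

$$y_t\ge0,\qquad Ay_t\le k_t,\qquad k_{t+1}=B_{s_{t+1}}y_t .$$

Let $V_t$ be the supremum of $E\log\|k_t\|_\infty$ over plans from $e$, the vector of ones. Logarithms are to base 2. The sequence $V_t$ is subadditive, and the stochastic von Neumann economic growth (SNEG) problem asks for

$$\lambda^*:=\lim_{t\to\infty}V_t/t,\qquad \gamma^*:=2^{\lambda^*}.$$

We denote the binary length of the data by $L$.

Rows are goods and columns are processes. The planner divides the stock among the processes, and learns their yields only after the inputs are committed. Several familiar problems are special cases.

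- For $S=1$ and $B=B_1$, $\gamma^*$ is von Neumann's factor [20], the largest $\gamma$ for which $By\ge\gamma Ay$ has a nonzero solution $y\ge0$. Such a $y$ gives a plan growing at factor $\gamma$. For any larger $\gamma$ there is an $x>0$ with $B^Tx\le\gamma A^Tx$, and then $x^Tk_{t+1}\le\gamma x^Tk_t$.
- For $m=1$ it is Kelly's investment problem [12]. With one good per asset it covers proportional transaction costs.
- For $A=I$, $\lambda^*$ is the Lyapunov exponent of a product of random nonnegative matrices.

Ye [21] studied the case $S=1$. There the question whether $\gamma^*\ge\gamma$ is a linear program. His interior-point algorithm approximates $\gamma^*$ in polynomial time, and it measures progress by the *max-potential*, the largest sum of logarithms of the slacks.

The stochastic model goes back to Radner [18]. Its theory has mainly concerned the existence of equilibria and of optimal paths, under regularity assumptions (Evstigneev and Schenk-Hoppé [8], Bahsoun et al. [2], Babaei et al. [1]). Algorithms are known for special cases. For Lyapunov exponents, Pollicott [16] treats positive matrices, and Protasov and Jungers [17] give convergent bounds under conditions on the zero pattern. Tsitsiklis and Blondel [19] proved that approximation is NP-hard for 0–1 matrices, and impossible if negative entries are allowed. The work closest to ours is that of Michaliszyn and Otop [14] on weighted automata with random inputs, a min-plus analogue without a planner. They give exponential-time approximation algorithms and show that exact questions are undecidable. We know of no earlier algorithm, of any complexity, that approximates $\gamma^*$ in the general model.

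Every $V_t/t$ is an upper bound on $\lambda^*$, but it is not clear when to stop. An economy can record a $d$-bit counter in the set of goods that are in stock. Let one shock increment the counter and another reset it, and let an overflow destroy the economy. Extinction is then certain, yet it takes about $2^{2^d}$ periods. Over such a horizon, even the logarithms of the stocks have exponentially many digits.

We prove the following, assuming only (A1) and the shock model above.

1. Space polynomial in $L$ and $1/\epsilon$ suffices to decide whether $\gamma^*=0$ and, if it is not, to compute $\lambda^*$ within $\epsilon$ (Theorem 12).
2. An explicit plan is $\epsilon$-optimal in all goods at once. It is computable in polynomial time for fixed $\epsilon$ and $S$ (Theorem 3).
3. Approximation to any fixed accuracy is PSPACE-hard, and the question whether $\gamma^*\ge1$ is undecidable (Propositions 13 and 14).

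The main work is in the first statement; the third follows quickly from known results on automata. The max-potential is used to eliminate the planner, because a plan of nearly maximal potential nearly dominates all other plans. What remains is a product of random min-max functions. We show that the differences between its coordinates may be truncated at a doubly exponential size, and then stored in floating point with random rounding. This leaves a Markov chain with only exponentially many states.

## 2 Max-Potential of a Plan

Logarithms, powers and inequalities of vectors are taken componentwise, with $\log0=-\infty$. Plans may be scaled and added, together with their initial stocks. A plan from $k_0$ is also a plan from any larger stock.

Fix $c=2^\beta$, where $\beta=O(L)$ is a positive integer, such that all nonzero entries of $A$ and of the $B_s$ lie in $[1/c,\,c/n]$. All row sums are then at most $c$. Define the *skeleton*

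$$f_s(u)_i=\max_{j:\,(B_s)_{ij}>0}\ \min_{l:\,a_{lj}>0}u_l ,$$

where an empty maximum is $-\infty$. For a scenario $\omega=(s_1,\dots,s_T)$ put $f_\omega=f_{s_T}\circ\cdots\circ f_{s_1}$. The *uniform plan* runs process $j$ at level $\min_{l:a_{lj}>0}k_l/c$, where $k$ is the current stock.

**Lemma 1.** *Let $u=\log k_0$. Every plan satisfies $\log k_T\le f_\omega(u)+2\beta T$. The uniform plan is feasible and satisfies $\log k_T\ge f_\omega(u)-2\beta T$.*

*Proof.* If $Ay\le k$, then $y_j\le c\min_{l:a_{lj}>0}k_l$. The uniform plan is feasible because the row sums of $A$ are at most $c$. Finally, $(B_sy)_i$ is within a factor $c$ of $\max_{j:(B_s)_{ij}>0}y_j$. Now use induction on $T$. □

Call the economy *mortal* if all components of $f_\omega(0)$ are $-\infty$ for some $\omega$. By Lemma 1, $\gamma^*=0$ if the economy is mortal, and $|\lambda^*|\le2\beta$ otherwise.

Fix $k_0$ and $T$, and let $I(\omega)$ be the set of goods $i$ for which $f_\omega(\log k_0)_i$ is finite. No other good can be in stock at time $T$. The *potential* of a plan is

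$$P=E\sum_{i\in I(\omega)}\log k_{T,i}(\omega).$$

Its supremum is the max-potential, and a plan within $\xi$ of the supremum is *$\xi$-central*. The next lemma is a vector form of the competitive optimality of logarithmic investment (Bell and Cover [3]).

**Lemma 2.** *Let $k_T$ be the terminal stock of a $\xi$-central plan, and $k_T'$ that of any plan from the same stock. Let $\rho(\omega)$ be the least number $\rho\ge1$ with $k'_T\le\rho k_T$. Then*

$$E\log\rho\le\log(m+1)+2+\xi .$$

*Proof.* Put $\alpha=1/(m+1)$ and $r_i=k'_{T,i}/k_{T,i}$. Comparison with the plan $(1-\alpha)k+\alpha k'$ gives

$$E\sum_{i\in I(\omega)}\log(1-\alpha+\alpha r_i)\le\xi .$$

Each term is at least $\log(1-\alpha)$, and the term with the largest $r_i$ is at least $\log(\alpha\rho)$. Since $m\log(1+1/m)<2$, the sum is at least $\log\rho-\log(m+1)-2$. This also holds when $I(\omega)$ is empty. □

**Algorithm 1.**

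*Step 0.* Set $T=\lceil(\log(m+1)+6)/\epsilon\rceil$ and start from the stock $e$.

*Step 1.* Round each positive component of the stock down to a power of 2. From the rounded stock, compute a 3-central $T$-period plan whose terminal stock is at least $1/(m+1)$ times that of the uniform plan.

*Step 2.* Follow this plan for $T$ periods, and go to Step 1.

**Theorem 3.** *Let $k_t$ be the stocks of Algorithm 1, and $k'_t$ those of any plan from $e$. There are random numbers $\rho_j\ge1$ with $k'_{jT}\le\rho_jk_{jT}$ such that*

$$E\log\rho_j\le\epsilon jT,\qquad \limsup_{j\to\infty}\frac{\log\rho_j}{jT}\le\epsilon\quad\text{almost surely}.$$

*In particular, $E\log\|k_{jT}\|_\infty\ge(\lambda^*-\epsilon)jT$. The first $t$ periods take time $(LtT)^{O(1)}S^{O(T)}$, which is polynomial in $L$ and $t$ for fixed $\epsilon$ and $S$.*

*Proof.* Put $\rho_0=1$ and condition on the shocks up to time $jT$. The next $T$ periods of $k'$, divided by $2\rho_j$, form a plan from the rounded stock. Take $\rho$ from Lemma 2 and put $\rho_{j+1}=2\rho\rho_j$. The conditional mean of $\log(2\rho)$ is at most $\log(m+1)+6\le\epsilon T$. By Lemma 1, $1\le\rho\le(m+1)c^{4T}$, so the strong law for bounded martingale differences gives the almost sure bound. The bound on $E\log\|k_{jT}\|_\infty$ follows from $V_t\ge\lambda^*t$.

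It remains to implement Step 1. Mixing any plan with weight $1/(m+1)$ of the uniform plan enforces the lower bound on the terminal stock, and costs less than 2 in potential. Under that bound, each term $k_{T,i}(\omega)$ of the potential lies in a known interval whose ends have ratio at most $(m+1)c^{4T}$. On this interval, replace $\log$ by a rational concave piecewise linear function with error at most $1/(2m)$; polynomially many pieces suffice. We obtain a linear program on the scenario tree, and its optimal solution is 3-central. The rounded stocks up to time $t$ have $O(Lt)$ bits. □

## 3 Technical Results

For $u\in(\mathbb R\cup\{-\infty\})^m$, let $\operatorname{top}(u)=\max_iu_i$, and call the set of finite components the *support* of $u$. A *min-max function with bound $C\ge1$* (cf. Gunawardena [9]) is a map $F$ each of whose components is a maximum of finitely many terms

$$\min_{l\in J}(u_l+c_l),\qquad J\ne\emptyset,\quad c_l\in\mathbb Z,\quad |c_l|\le C .$$

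Such a map is *topical*: it is monotone and commutes with the addition of constants. The support of $F(u)$ depends only on the support of $u$, and every finite component of $F(u)$ is within $C$ of a component of $u$.

Let $F_\omega$ be a finite family of such maps, drawn independently at each step. Call it *immortal* if no composition sends $0$ to a vector with empty support. By Kingman's theorem [13], an immortal family has an exponent

$$\chi=\lim_{N\to\infty}\frac1N\operatorname{top}\big(F_{\omega_N}\cdots F_{\omega_1}(0)\big)\in[-C,C], \tag{1}$$

where the limit holds almost surely and in mean.

We now replace $T$ periods of the economy by one random min-max function. Write $[x]_r^h=\min\{\max(x-r,0),h\}$. A plan is *integral* if all its vectors $y_t$ are.

**Lemma 4.** *Let $k_t$ be the stocks of a $T$-period plan, and let $\bar k_0\ge[k_0]_1^{c^{9T}}$. There is an integral plan from $\bar k_0$ with $\bar k_T\ge[k_T]_{c^{3T}}^{c^{7T}}$ in every scenario.*

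*Proof.* Suppose that $\bar k_t\ge[k_t]_r^h$, where $r=c^{3t}$ and $h=c^{9T-2t}$. Put $y=y_t$ and $\bar y=\lfloor[y]_{cr}^{h/c}\rfloor\le y$.

Clearly $(A\bar y)_i\le h$. If $(A\bar y)_i>0$, then some $j$ with $a_{ij}\ge1/c$ has $\bar y_j\le y_j-cr$, so $(A\bar y)_i\le k_{t,i}-r$. Hence $A\bar y\le\bar k_t$.

Now fix a shock $s$ and a good $i$. If $\bar y_j=h/c$ for some $j$ with $(B_s)_{ij}>0$, then $(B_s\bar y)_i\ge h/c^2$. Otherwise all these $j$ have $\bar y_j\ge y_j-cr-1$, and then $(B_s\bar y)_i\ge(B_sy)_i-c^3r$. This completes the induction. □

We use a truncated potential, built from

$$\varphi(x)=\big\lceil\log\min\{\max(x,c^{3T}),c^{7T}\}\big\rceil .$$

This function is nondecreasing and satisfies $\varphi(x/2)\ge\varphi(x)-1$ and $\varphi([x]_{c^{3T}}^{c^{7T}})\ge\varphi(x)-1$.

Let $\mathcal V$ be the set of vectors in $\{-\infty,0,1,\dots,9\beta T\}^m$ with nonempty support. For each $v\in\mathcal V$, fix an integral plan from $2^v$ that maximizes $E\sum_i\varphi(k_{T,i})$, and let $K^v(\omega)$ be its terminal stock. Define

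$$F_\omega(u)_i=\max\Big\{f_\omega(u)_i-2\beta T,\ \max_{v:\,K_i^v(\omega)>0}\Big(\lfloor\log K^v_i(\omega)\rfloor+\min_{l:\,v_l>-\infty}(u_l-v_l)\Big)\Big\}. \tag{2}$$

A positive $K_i^v$ lies in $[1/c,\,c^{11T}]$, so $F_\omega$ is a min-max function with bound $C=11\beta T$. The family is immortal if the economy is not mortal.

**Lemma 5.** *(a) From the stock $2^u$ there is a plan with $\log k_T\ge F_\omega(u)-m\log(9\beta T+2)$ in every scenario.*

*(b) If the finite components of $u$ are integers, every plan from $2^u$ satisfies*

$$E\max_{i:\,k_{T,i}>0}\big(\log k_{T,i}-F_\omega(u)_i\big)^+\le2m^2+1,$$

*where an empty maximum is read as $0$.*

*Proof.* (a) We split the stock among strategies, as in Cover's universal portfolio [7]. Take $|\mathcal V|+1=(9\beta T+2)^m$ equal parts. On one part run the uniform plan. On part $v$ run the largest multiple of the chosen plan from $2^v$ that this part allows.

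(b) Fix $l$ in the support of $u$, and let $a=u_l-5\beta T$. Put $v_i=\min(u_i-a,9\beta T)$ if $u_i\ge a$, and $v_i=-\infty$ otherwise. Then $v\in\mathcal V$ and

$$[2^{u-a}]_1^{c^{9T}}\le2^v\le2^{u-a}.$$

Let $x=2^{-a}k_T$. The vector $(x+K^v)/2$ is the terminal stock of a plan from $2^{u-a}$. Lemma 4 turns this plan into an integral plan from $2^v$, whose terminal stock $\bar k$ satisfies

$$\varphi(\bar k_i)\ge\max\{\varphi(x_i),\varphi(K^v_i)\}-2 .$$

By the maximality of $K^v$,

$$E\sum_i\big(\varphi(x_i)-\varphi(K_i^v)\big)^+\le2m. \tag{3}$$

Consider a pair $(\omega,i)$ with $f_\omega(u)_i=u_l$. Lemma 1 gives $x_i\le c^{7T}$, so $\log k_{T,i}-a\le\varphi(x_i)$. By (2),

$$F_\omega(u)_i-a\ge\max\{3\beta T,\lfloor\log K_i^v\rfloor\}\ge\varphi(K_i^v)-1 .$$

Thus $\log k_{T,i}-F_\omega(u)_i\le1+\varphi(x_i)-\varphi(K_i^v)$. Whenever $k_{T,i}>0$, the number $f_\omega(u)_i$ equals some finite $u_l$. Summing (3) over $l$ proves (b). □

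**Theorem 6.** *If the economy is not mortal, the exponent of the family (2) satisfies*

$$\chi-m\log(9\beta T+2)\le T\lambda^*\le\chi+2m^2+2 .$$

*Proof.* Let $u_0=0$ and $u_j=F_{\omega_j}(u_{j-1})$, where $\omega_j$ is the $j$th block of $T$ shocks. Iterating (a) gives a plan with $\log k_{jT}\ge u_j-jm\log(9\beta T+2)$.

Conversely, take any plan from $e$. Put $d_0=0$, and let $d_{j+1}$ be the least integer $d\ge d_j$ with $\log k_{(j+1)T}\le u_{j+1}+d$. Part (b), applied to $u_j+d_j$, gives $E(d_{j+1}-d_j)\le2m^2+2$. Hence $V_{jT}\le E\operatorname{top}(u_j)+j(2m^2+2)$. □

## 4 Conceptual Algorithm Using Exact Gaps

In this section and the next, $F_\omega$ is any immortal family with integer bound $C$, in which every $\omega$ has probability at least $p$. The *shape* of a vector $u$ is $u-\operatorname{top}(u)$. For a positive integer $H$, let

$$\Pi(u)=\max\{u,\operatorname{top}(u)-H\}.$$

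This map is topical and preserves the top. Under the iteration $u_t=\Pi F_{\omega_t}(u_{t-1})$, the shapes of integer vectors form a finite Markov chain. Let $\chi_H$ be the exponent of this iteration. All its shapes are within $H$ of $0$, so $\chi_H$ is the mean increment of the top under any stationary distribution. The conceptual algorithm computes $\chi_H$ by linear algebra. We must show that an explicit $H$ makes it close to $\chi$.

For a set $I$ of indices, let $0_I$ be $0$ on $I$ and $-\infty$ elsewhere. Put

$$z_t=F_{\omega_t}\cdots F_{\omega_1}(0_I),$$

and let $I_t$ be its support. Let $b_t(I)$ be the smallest finite component of $z_t$, or $-Ct$ if $I_t$ is empty. Then $|b_t(I)|\le Ct$.

The sets $I_t$ form a Markov chain with $2^m$ states. Put $\tau=2^{m+2^m\lceil\log(1/p)\rceil}$. The chain reaches a recurrent state in expected time at most $\tau$. Within a recurrent class, it reaches any given state in expected time at most $\tau$. In both cases the reason is that the target can always be reached within $2^m$ steps, with probability at least $p^{2^m}$.

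**Lemma 7.** *For all $I$ and $\ell\ge0$, $\ Eb_\ell(I)\le\chi\ell+4C\tau$.*

*Proof.* Suppose first that $I$ is recurrent. We claim that

$$Eb_\ell(I)\le\chi\ell+2C\tau. \tag{4}$$

This is clear if $\ell=0$, and it follows from $\chi\ge-C$ if $I=\emptyset$. Otherwise the class of $I$ does not contain $\emptyset$. Form a cycle by taking $\ell$ steps and then waiting $\sigma$ further steps until the support is $I$ again. One cycle takes $0_I$ to a vector that is at least $0_I+b_\ell(I)-C\sigma$. Successive cycles are independent and identically distributed, and $0_I\le0$. The law of large numbers and (1) give

$$Eb_\ell(I)-C\,E\sigma\le\chi(\ell+E\sigma),$$

and (4) follows.

For general $I$, let $\sigma$ be the smaller of $\ell$ and the first time at which $I_t$ is recurrent. Since $z_\sigma\le0_{I_\sigma}+C\sigma$, we have $b_\ell(I)\le C\sigma+b'_{\ell-\sigma}(I_\sigma)$, where $b'$ is formed from the shocks after time $\sigma$. Apply (4) conditionally, and use $E\sigma\le\tau$ and $|\chi|\le C$. □

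**Lemma 8.** *Let $q$ be a positive integer. If $H\ge\tau(4Cq)^{mq}$, then $\chi\le\chi_H\le\chi+9C/q$.*

*Proof.* The first inequality follows from $\Pi(u)\ge u$. For the second, let the shapes of $u_t$ be stationary, with $\operatorname{top}(u_0)=0$. Call $\operatorname{top}(u)-u_i$ the *depth* of $i$.

Put $R=4Cq$. The $mq$ intervals $(g,Rg]$, where $g=\tau R^j$ and $0\le j<mq$, are disjoint. So one of them contains a depth with probability at most $1/q$. Fix it, and call a vector *clean* if none of its depths lies in it. Put $\ell=qg$, so that $Rg=4C\ell\le H$. Let $I$ be the set of indices of depth at most $g$ in $u_0$.

Suppose that $u_0$ is clean. Then, for $0\le t\le\ell$,

$$z_t-g\le u_t\le\max\{z_t,\ Ct-4C\ell\}. \tag{5}$$

The left inequality is monotonicity. The right one follows by induction from $F_\omega(\max\{z,a\})\le\max\{F_\omega(z),a+C\}$, valid for constants $a$, and from $\operatorname{top}(u_t)-H\le Ct-4C\ell$.

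Suppose that $u_\ell$ is also clean. We claim that

$$\operatorname{top}(u_\ell)\le b_\ell(I)+g. \tag{6}$$

If $I_\ell$ is empty, (5) gives $\operatorname{top}(u_\ell)\le-3C\ell$, and (6) holds. Otherwise choose $i$ with $z_{\ell,i}=b_\ell(I)$. By (5), $-C\ell-g\le u_{\ell,i}\le b_\ell(I)$. So the depth of $i$ is at most $2C\ell+g\le Rg$. Because $u_\ell$ is clean, this depth is at most $g$, which proves (6).

With probability at most $2/q$, one of $u_0$ and $u_\ell$ is not clean. In that case we use $\operatorname{top}(u_\ell)\le C\ell\le b_\ell(I)+2C\ell$. The set $I$ is independent of the later shocks, so Lemma 7 yields

$$\ell\chi_H=E\operatorname{top}(u_\ell)\le\chi\ell+4C\tau+g+4C\ell/q .$$

Finally, $\tau\le g=\ell/q$. □

Theorem 6 and Lemma 8 already show that $\lambda^*$ is computable. However, $H$ is doubly exponential, and so is the number of states.

## 5 Algorithm Using Approximate Gaps

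The finite components of $u$ cut the real line into intervals, and we call the bounded ones the *gaps* of $u$. A vector is determined by its support, the order of its components, its top and its gap lengths. Whenever we change gap lengths, the other three are kept fixed.

We store gap lengths in floating point and round them without bias, in the manner of Morris's approximate counter [15]. Let $H$ and $1/\theta\ge2$ be powers of 2, let $M=\theta^{-2}$, and let

$$\mathcal G=\{a2^j\le2H:\ a,j\in\mathbb Z,\ 0\le a\le M,\ j\ge0\}.$$

The *rounded chain* starts from $\tilde u_0=0$ and moves from $u$ as follows.

1. Draw $\omega$ and form $v=F_\omega(u)$.
2. Shorten every gap longer than $2H$ to length $2H$. Call the result $\hat v$.
3. Independently replace each gap length $g\notin\mathcal G$ by one of its neighbors $g^-<g<g^+$ in $\mathcal G$, so that the mean is $g$.

In the last step $g^+-g^-\le2g^-/M$. The shapes form a finite Markov chain, so $\tilde\chi=\lim_NE\operatorname{top}(\tilde u_N)/N$ exists.

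A single rounding can move a component by far more than $C$, so the errors cannot simply be added up. We first measure how much one step changes the gaps. The *core* of a gap of $u$ is the set of its points at distance more than $C$ from both ends. A core contains no component of $v=F_\omega(u)$. Hence a nonempty core lies within one gap of $v$, or outside the range of $v$.

For a gap $\Gamma$ of $v$, choose a longest nonempty core inside it, if there is one, and call the corresponding gap of $u$ the *parent* of $\Gamma$. Distinct gaps have distinct parents. The *excess* $x(\Gamma)$ is the length of $\Gamma$ minus the length of the chosen core, or the whole length if there is no parent. Put

$$X=\sum_\Gamma x(\Gamma),\qquad \Phi(u)=\sum_{j<l}\min(g_j,g_l),$$

where the $g_j$ are the gap lengths of $u$.

**Lemma 9.** *Over the first $N$ steps of the rounded chain, the sum of the values $X$ has expectation at most $4Cm^2N$.*

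*Proof.* A point in the range of $v$ that lies in no core is within $C$ of a component of $u$. Such points have total measure at most $2Cm$. Therefore $X\le2Cm+Y$, where $Y$ is the total length of the cores that lie in gaps of $v$ but were not chosen.

The minimum of two nonnegative numbers is subadditive in each argument. So $\Phi(v)$ is at most $2Cm^2$ plus the sum of the smaller core length over all pairs of cores lying in different gaps of $v$. The pairs lying in the same gap would contribute at least $Y$, as is seen by pairing each unchosen core with the chosen one. Hence $\Phi(v)+Y\le\Phi(u)+2Cm^2$, and

$$X\le\Phi(u)-\Phi(v)+4Cm^2 .$$

The function $\Phi$ is nondecreasing and concave in the gap lengths, so shortening and rounding do not increase its mean. Now sum over the steps, using $\Phi\ge0$ and $\Phi(0)=0$. □

Next we smooth the value function. Let $u^\xi$ be obtained from $u$ by multiplying the $j$th gap length by $1+\theta\xi_j$, where the $\xi_j$ are independent and uniform on $[-1,1]$. For a real-valued topical function $W$, put $\overline W(u)=E_\xi W(u^\xi)$. On vectors with a common support, $W$ is 1-Lipschitz in the maximum norm.

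**Lemma 10.** *Consider a step of the rounded chain from $u$, with $\omega$ fixed, and let $u^+$ be its random result. For every topical function $W$ that is finite on vectors with the support of $v$,*

$$\big|E_\xi W(F_\omega(u^\xi))-\overline W(v)\big|\le\theta(C+2X), \tag{7}$$

$$\big|E\overline W(u^+)-\overline W(\hat v)\big|\le4\theta(X+2Cm). \tag{8}$$

*Proof.* Let $\psi$ be the continuous increasing function that fixes $\operatorname{top}(u)$, has slope $1+\theta\xi_j$ on the $j$th gap of $u$, and has slope 1 elsewhere. Then $u^\xi=\psi(u)$, and $E_\xi\psi(a)=a$ for every real $a$. The function $\psi$ commutes with minima and maxima, and $|\psi(a+d)-\psi(a)-d|\le\theta|d|$. Thus $F_\omega(u^\xi)$ is within $\theta C$ of $\psi(v)$.

Give each gap of $v$ the variable $\xi_j$ of its parent, or a fresh variable if it has none. These variables $\xi'$ are independent and uniform. The image of a gap $\Gamma$ under $\psi$ differs in length from the corresponding gap of $v^{\xi'}$ by at most $2\theta x(\Gamma)$. So $\psi(v)$ is within $2\theta X$ of

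$$v^{\xi'}+\psi(\operatorname{top}v)-\operatorname{top}v .$$

The added constant has mean zero and passes through $W$. This proves (7).

For (8), round the gaps one at a time. As a function of a single gap length $g$, $\overline W$ has the form $h(g)=\frac12\int_{-1}^1w(g(1+\theta\xi))\,d\xi$, where $w$ is 1-Lipschitz. Then

$$h'(g)=\frac1{2\theta g^2}\int_{g(1-\theta)}^{g(1+\theta)}x\,w'(x)\,dx,\qquad |h''(g)|\le\frac{(1+\theta)^2}{\theta g}\le\frac4{\theta g}\quad\text{a.e.}$$

Unbiased rounding has variance

$$(g-g^-)(g^+-g)\le\operatorname{dist}(g,\mathcal G)\cdot2g^-/M .$$

It therefore changes the mean of $h$ by at most $4\theta\operatorname{dist}(g,\mathcal G)$. A shortened gap needs no rounding. Any other gap $\Gamma$ has length within $x(\Gamma)+2C$ of $\mathcal G$, because $\mathcal G$ contains $0$ and the length of the parent. Summing over the gaps gives (8). □

**Theorem 11.** *If $H\ge\tau(4Cq)^{mq}$, then*

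$$\chi-33\theta Cm^2\le\tilde\chi\le\chi+9C/q+33\theta Cm^2 .$$

*Proof.* Define the topical functions

$$W_t(u)=E\operatorname{top}\big(F_{\omega_t}\cdots F_{\omega_1}(u)\big),\qquad U_t(u)=E\operatorname{top}\big(\Pi F_{\omega_t}\cdots\Pi F_{\omega_1}\Pi(u)\big).$$

By immortality they are finite on every support that the rounded chain reaches. They satisfy

$$W_{t+1}(u)=EW_t(F_\omega(u)),\qquad U_{t+1}(u)\ge EU_t(F_\omega(u)).$$

Shortening gaps raises components, so $\overline W_t(\hat v)\ge\overline W_t(v)$. A shortened gap still has length at least $2H(1-\theta)\ge H$ in $\hat v^\xi$. Hence $\Pi(\hat v^\xi)=\Pi(v^\xi)$, and $\overline U_t(\hat v)=\overline U_t(v)$.

Put $\eta=\theta(C+8Cm+6X)$. Averaging Lemma 10 over $\omega$ gives

$$E\overline W_t(u^+)\ge\overline W_{t+1}(u)-E\eta,\qquad E\overline U_t(u^+)\le\overline U_{t+1}(u)+E\eta .$$

Apply these inequalities along $N$ steps, with $t$ decreasing from $N-1$ to $0$. We have $\overline W_0=\overline U_0=\operatorname{top}$, and the vector $0$ has no gaps. By Lemma 9,

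$$W_N(0)-33\theta Cm^2N\le E\operatorname{top}(\tilde u_N)\le U_N(0)+33\theta Cm^2N .$$

Divide by $N$, pass to the limit and use Lemma 8. □

We can now state the algorithm for the SNEG problem.

**Algorithm 2.**

*Step 0.* If the economy is mortal, report $\gamma^*=0$ and stop.

*Step 1.* Let $T$ be the least positive integer with $m\log(9\beta T+2)+2m^2+4\le\epsilon T$. Put

$$C=11\beta T,\qquad q=18C,\qquad p=(\min_s\pi_s)^T,\qquad H=\tau\,2^{mq\lceil\log(4Cq)\rceil}.$$

Let $\theta$ be the largest power of 2 not exceeding $1/(66Cm^2)$.

*Step 2.* Compute the exponent $\tilde\chi$ of the rounded chain for the family (2). Return $\lfloor\tilde\chi\rfloor/T$.

We use two standard facts. Integer arithmetic, and determinants of matrices whose entries are integer polynomials in one variable, can be computed in space polylogarithmic in the input length (Borodin [5], Borodin et al. [6]). Also, a bounded number of polynomial-space computations with exponentially long outputs can be composed in polynomial space, by recomputing each bit when it is needed.

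**Theorem 12.** *Assume (A1) and let $0<\epsilon\le1$. Algorithm 2 decides whether $\gamma^*=0$, and otherwise returns a number within $\epsilon$ of $\log\gamma^*$. It can be implemented in space polynomial in $L$ and $1/\epsilon$.*

*Proof.* Theorem 11 gives $|\tilde\chi-\chi|\le1$. The accuracy then follows from Theorem 6 and the choice of $T$.

Step 0 is a reachability question in a graph on the subsets of goods, so it takes polynomial space. The numbers $T$, $C$, $q$ and $1/\theta$ are polynomial in $L$ and $1/\epsilon$.

To compute $K^v(\omega)$, use backward recursion of depth $T$. At each node, enumerate the integral vectors $y$, whose entries have $O(\beta T)$ bits, and keep the lexicographically first maximizer. The values are rationals of polynomial length. This takes polynomial space and fixes one plan for all scenarios.

A shape of the rounded chain is given by a support, an order and fewer than $m$ elements of $\mathcal G$. Each element takes $O(\log M+\log\log H)$ bits, which is polynomial. So there are only exponentially many shapes. Written out in full, a shape has exponential length. Formula (2) is a maximum of exponentially many terms, and there are $S^T$ scenarios. The transition matrix $Q$ and the vector $\Delta$ of expected increments of the top are therefore rational, of exponential total length, and computable in polynomial space. A shape from which the support can become empty is never reached; we make it absorbing, with increment $0$.

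For a finite chain the Cesàro and Abel limits agree. Hence

$$\tilde\chi=\lim_{z\downarrow0}\ z\big((I-(1-z)Q)^{-1}\Delta\big)_0 ,$$

where the subscript denotes the initial shape. After denominators are cleared, Cramer's rule expresses this limit as a ratio of coefficients of two determinants that are polynomials in $z$. The matrices have exponential size, so these coefficients and $\lfloor\tilde\chi\rfloor$ can be computed in polynomial space. □

## 6 Further Remarks

Theorem 12 has a matching lower bound. The proof is the mortality argument of Tsitsiklis and Blondel [19], combined with a theorem of Kao et al. [11]: it is PSPACE-complete to decide whether some product of two given square 0–1 matrices is zero.

**Proposition 13.** *For each fixed integer $K\ge2$, it is PSPACE-hard to distinguish $\gamma^*=1$ from $\gamma^*\ge K$, even when $A=I$ and there are two equally likely shocks.*

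*Proof.* Given 0–1 matrices $N_1$ and $N_2$, let $B_s$ be block diagonal with blocks $KN_s$ and $(1)$. If no product of the $N_s$ is zero, then $y_t=k_t$ gives $\|k_t\|_\infty\ge K^t$ in every scenario. If some product is zero, the first block survives $t$ periods with probability tending to zero. Then $0\le V_t=o(t)$. □

The exact decision problem, a linear program when $S=1$, admits no algorithm in general. We use the following result (see Blondel and Canterini [4]). The input consists of rational column-stochastic matrices $Q_1$ and $Q_2$, a rational distribution $\mu$, a set $D$ of states and a rational $\kappa\in(0,1)$. It is undecidable whether some word $w=(w_1,\dots,w_r)$ has $\operatorname{acc}(w)>\kappa$, where $\operatorname{acc}(w)$ is the mass that $Q_{w_r}\cdots Q_{w_1}\mu$ puts on $D$.

**Proposition 14.** *It is undecidable whether $\gamma^*\ge1$, even with three equally likely shocks.*

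*Proof.* Take one good for each state, and three more goods $a$, $a'$ and $b$. The processes are as follows.

- For each state $i$, one process uses a unit of $i$. Under shock $s\in\{1,2\}$ it yields the $i$th column of $Q_s$. Under shock 3 it yields $1/(1-\kappa)$ units of $b$ if $i\notin D$, and nothing if $i\in D$.
- One process uses a unit of $a$. It yields a unit of $a$ under shocks 1 and 2, and a unit of $a'$ under shock 3.
- One process uses a unit each of $a'$ and $b$. Under every shock it yields the bundle $k^\circ$, consisting of $\mu$ and one unit of $a$.

No good is an input to two processes, so it is optimal to run every process at its highest feasible level. Start from $k^\circ$. After a word $w$ in the shocks 1 and 2, then shock 3, then one more period, the stock is

$$\min\Big\{1,\ \frac{1-\operatorname{acc}(w)}{1-\kappa}\Big\}\,k^\circ .$$

If no word has $\operatorname{acc}(w)>\kappa$, this cycle never loses anything. Since $e\ge k^\circ$, we get $\gamma^*\ge1$.

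Suppose that some word has $\operatorname{acc}(w)>\kappa$. Starting from $e$, the stock almost surely becomes a multiple of $k^\circ$. This happens one period after the first shock 3 that follows a shock 1 or 2. The later cycles are independent and have finite mean length. Within a cycle the stock stays below a fixed multiple of its initial norm. Each cycle multiplies the stock by a factor at most 1, and by a smaller factor with positive probability. So $t^{-1}\log\|k_t\|_\infty$ tends almost surely to a negative constant or to $-\infty$. It is bounded above, and Fatou's lemma gives $\lambda^*<0$. □

The proofs also bound the planning horizon. Suppose the economy is not mortal, and take the parameters of Algorithm 2. The proof of Theorem 6 gives $V_{NT}\le N(\chi_H+2m^2+2)+H$. Hence $V_{NT}/(NT)$ is within $\epsilon$ of $\lambda^*$ once $N\ge H$. This horizon is doubly exponential, whereas Algorithm 1 looks only $O(\epsilon^{-1}\log(m+1))$ periods ahead. A planner can thus act almost optimally long before the growth rate becomes apparent.

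Sections 4 and 5 apply to any explicitly given immortal family of min-max functions, including integer max-plus matrices. The space needed there is polynomial in the input length and the *logarithm* of the inverse accuracy. For the SNEG problem we obtain only a polynomial in $1/\epsilon$, because of the block length in Theorem 6. We do not know whether $t$ digits of $\gamma^*$ can be found in space polynomial in $L$ and $t$, as Ye's result provides for $S=1$. Nor do we know whether an $\epsilon$-optimal plan can be computed in time polynomial in $1/\epsilon$. Finally, Theorem 12 is proved here only for independent shocks; the existence theory [8] allows general stationary ones.
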